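# Identifying a network from the final values of push-sum with transmission failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When messages can be lost, push-sum reaches consensus on a random convex combination of the initial measurements. We ask how much this error reveals about the network. We consider independent asynchronous steps on a strongly connected directed graph, with the set of nodes and the transmitted fraction known. We show that one unreliable link is enough for the distribution of the coefficients to determine the graph, the probability of a delivery on each link, and the probability of a loss at each sender. There are no exceptional parameter values. A linear program estimates these probabilities from the scalar final values of repeated runs with chosen inputs. With $N$ runs per input its error is of order $N^{-1/2}$, with a constant depending on the network and the inputs.

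## 1 Introduction

Averaging measurements held by the nodes of a network is a basic task of distributed computation. The *push-sum algorithm* [1], [2] performs it using one-way asynchronous messages. Each node keeps a value and a weight, and passes on a fraction of both whenever it transmits. If all messages arrive, every ratio of value to weight tends to the exact average. In particular, the result is the same on all networks.

Gerencsér and Hendrickx [3] studied the case where messages are lost without the sender noticing. They proved that the ratios still have a common limit, now a random convex combination $\sum_i\tau_i x_i(0)$ of the measurements. They found an invariance relation for the distribution $\mu$ of the coefficient vector $\tau$ and used it to bound the error for two nodes. Their simulation for three nodes shows that $\mu$ has an intricate structure. Other work has addressed the convergence rate [4] and variants that compensate for the losses [5], [6].

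In this paper we read the invariance relation in the opposite direction: *can the network be recovered from the distribution of its error?*

Methods for identifying a consensus network usually observe the nodes while they still disagree. Some use time series driven by persistent noise [7], [8]. Segarra, Schaub and Jadbabaie [9] use one snapshot per run, and require it to be taken before consensus, since in their model the limit retains no information on the graph. Work on keeping a topology private likewise considers an observer of trajectories [10]. Here the observer chooses the inputs and sees only the agreed value.

Mathematically, the closest results concern the recovery of a linear stochastic system from its stationary distribution. For Gaussian Lyapunov models with known diagonal noise, Dettling et al. [11] show that a drift supported on a given graph is identifiable for all parameter values exactly when the graph has no two-way links. For non-Gaussian noise, Recke and Hansen [12] obtain generic identifiability from higher cumulants. Both rely on closed moment equations. Our $\mu$ is the stationary measure of a random matrix product on projective space [13], and because of the normalization of $\tau$ we have no such equations available.

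Our main result, Theorem 3, gives a dichotomy. If no message can be lost, $\mu$ says nothing about the network. Otherwise it determines the entire law of a step of the algorithm, provided the node set and the transmitted fraction are known. This holds for every strongly connected graph and all probabilities, without prior knowledge of the graph. Theorem 5 turns it into a reconstruction procedure that uses scalar runs only. A random final value is not by itself enough for such a result: Proposition 6 shows that it fails for the standard gossip algorithm with which push-sum is compared in [3].

The proof magnifies $\mu$ near the boundary of the simplex, where two coefficients are comparable and all others are on different scales. This isolates a single link. The construction borrows from tangent measures [14] and from semiclassical measures [15]. We then show that two invariance equations for one link must agree on the sender's ratio of losses to deliveries. This step is in the spirit of results showing that a common solution of two independent functional equations is elementary [16]. We prove both steps directly.

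Section 2 defines the model and Section 3 states the results. Section 4 develops the invariance relation and reduces it to two agents. Section 5 proves the main theorems, and Section 6 lists open questions.

## 2 The push-sum algorithm

Throughout, the nodes are $1,\dots,n$ with $n\ge2$. The transmitted fraction $\alpha\in(0,1)$ is fixed and known, and $\beta=1-\alpha$. The usual choice is $\alpha=1/2$.

**Definition 1** ([3]). Take a strongly connected directed graph $G$, a positive probability distribution $\pi$ on its edges, and failure probabilities $p_{ij}\in[0,1)$. The *push-sum algorithm with transmission failures* starts from measurements $x_i(0)$ and weights $w_i(0)=1$. At each step, independently of the past, an edge $(i,j)$ is drawn from $\pi$ and we update
$$
x_i(t+1)=\beta x_i(t),\qquad x_j(t+1)=x_j(t)+\chi\,\alpha x_i(t),
$$
where $\chi=0$ with probability $p_{ij}$ and $\chi=1$ otherwise. The weights undergo the same update, and the other nodes do not change.

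A lost message has the same effect whatever its destination, so we regard it as delivered to a fictitious node $0$. The law of the process then depends only on
$$
q_{ij}=\pi_{ij}(1-p_{ij}),\qquad q_{i0}=\sum_{j}\pi_{ij}p_{ij}. \tag{1}
$$
Even complete trajectories cannot reveal more than these numbers.

**Definition 2.** Let $E$ be the set of the $n^2$ pairs $(i,j)$ with $1\le i\le n$, $0\le j\le n$ and $j\ne i$. Let $\mathcal P$ be the set of probability vectors on $E$. A *network* is a vector $q\in\mathcal P$ whose graph $\{(i,j):j\ge1,\ q_{ij}>0\}$ is strongly connected on $\{1,\dots,n\}$. It is *lossy* if $q_{i0}>0$ for at least one $i$.

Diagonal entries such as $q_{ii}$ are read as zero. For $h\in\mathbb R^n$ we set $h_0=0$. For $e=(i,j)\in E$ we define the matrix $H_e$ by
$$
(H_eh)_i=\beta h_i+\alpha h_j,\qquad (H_eh)_k=h_k\quad(k\ne i).
$$
A step of the algorithm multiplies $x$ and $w$ by $S_e=H_e^\top$, with $e$ drawn from $q$.

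Almost surely, all ratios $x_k(t)/w_k(t)$ converge to the *final value*
$$
x^*=\langle\tau,x(0)\rangle .
$$
Here $\tau$ is a random point of the open simplex $\Delta=\{h\in(0,\infty)^n:\sum_k h_k=1\}$ that does not depend on $x(0)$; see [3] and Lemma 7. We write $\mu_q$ for its distribution. If $q$ is not lossy, then $\mu_q$ is the point mass at $(1/n,\dots,1/n)$.

## 3 Results

### 3.1 Identifiability and reconstruction

**Theorem 3.** *Let $q$ be a lossy network and $q'$ any network on the same nodes, run with the same $\alpha$. If $\mu_q=\mu_{q'}$, then $q=q'$.*

Thus $\mu_q$ determines $G$. Suppose also that the failure probability depends only on the sender, as it does when all links share a common $p$. Then (1) can be inverted by $p_i=q_{i0}/\sum_{j\ge0}q_{ij}$ and $\pi_{ij}=q_{ij}/(1-p_i)$, so the whole triple $(G,\pi,p)$ is determined.

The identification is stable, and for countable families a single input vector suffices. We write $d_W$ for the $1$-Wasserstein distance.

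**Corollary 4.**

*(a) For every lossy network $q$ there is $C=C(q,\alpha)$ such that $\|q-q'\|_1\le C\,d_W(\mu_q,\mu_{q'})$ for all networks $q'$.*

*(b) Fix a countable family of lossy networks, for instance all those with rational probabilities. For almost every $x(0)\in\mathbb R^n$, different members of the family give different distributions of the scalar $x^*$.*

We now describe how to compute $q$. For $y\in(0,\infty)^n$, let
$$
\Phi(y)=\mathbb E\log\langle\tau,y\rangle
$$
be the expected logarithm of the final value when $x(0)=y$. Choose test vectors $y_1,\dots,y_{n^2-1}\in[1,2]^n$ and define the matrix
$$
\Psi_{k,e}=\Phi(S_ey_k)-\Phi(S_e\mathbf 1)-\Phi(y_k),\qquad e\in E. \tag{2}
$$
Fewer than $2n^4$ input vectors occur here, and none depends on the network. Run the algorithm $N$ times independently from each of them. Let $\widehat\Psi$ be the matrix (2) with $\Phi$ replaced by the empirical mean of $\log x^*$. Finally, solve the linear program
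$$
\hat q\in\operatorname*{argmin}_{c\in\mathcal P}\|\widehat\Psi c\|_\infty .
$$

**Theorem 5.** *Let $q$ be a lossy network. For almost every choice of the test vectors, $q$ is the only solution of $\Psi c=0$ in $\mathcal P$. Moreover, there is $\gamma>0$, depending on $q$, $\alpha$ and the test vectors, such that*
$$
\mathbb P\big(\|\hat q-q\|_1>\varepsilon\big)\le 4n^4\exp(-\gamma N\varepsilon^2)\qquad\text{for all }N\ge1,\ \varepsilon>0 .
$$

By the Borel–Cantelli lemma, the links with $\hat q_{ij}>N^{-1/3}$ are almost surely exactly the edges of $G$ for all large $N$. Our proof does not give an explicit value of $\gamma$.

### 3.2 Comparison with standard consensus

In the asymmetric randomized gossip algorithm (ARGA) [17], a message delivered from $i$ to $j$ replaces $x_j$ by $(x_i+x_j)/2$, and a lost message has no effect. The final value is again a random convex combination of the measurements. The following elementary observation, which may well be known, shows that it can hide the network completely.

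**Proposition 6.** *For every network with $q_{ij}=q_{ji}$ for all $i,j\ge1$, the coefficient vector of ARGA is uniformly distributed on the simplex.*

For example, a path, a star and a complete graph with symmetric delivery probabilities cannot be told apart by the final values of ARGA. Push-sum distinguishes them as soon as one link can fail.

## 4 The invariance relation

### 4.1 Final values

Let $L(h)=h/\|h\|_1$, and let $H_e^*\mu$ be the image of a measure $\mu$ under $h\mapsto L(H_eh)$. A probability measure $\mu$ on $\Delta$ is *invariant for* $c\in\mathcal P$ if
$$
\mu=\sum_{e\in E}c_e\,H_e^*\mu . \tag{3}
$$
For $\alpha=1/2$, convergence and the invariance of $\mu_q$ are proved in [3]. We recall the standard argument, as we need general $\alpha$ and the strict positivity of $\tau$.

**Lemma 7.** *For every network $q$, the vector $\tau$ exists almost surely and lies in $\Delta$. Its distribution is the unique invariant measure for $q$.*

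*Proof.* We use Birkhoff's theorem [18] on Hilbert's projective metric. Nonnegative matrices with positive diagonal do not expand this metric. A strictly positive matrix contracts it by a factor less than one, and maps the closed simplex $\overline\Delta$ projectively onto a compact subset of $\Delta$.

Let $e_1,e_2,\dots$ be the steps. Each $H_e$ is nonnegative with positive diagonal. By strong connectivity, some finite sequence of steps of positive probability has a strictly positive product, and it almost surely occurs infinitely often. Hence the nested sets $L(H_{e_1}\cdots H_{e_t}\overline\Delta)$ shrink to a point $\tau\in\Delta$.

The ratio $x_k(t)/w_k(t)$ is the inner product of $x(0)$ with the normalized $k$-th column of $H_{e_1}\cdots H_{e_t}$, so it tends to $\langle\tau,x(0)\rangle$. Separating the first factor gives (3) with $c=q$. If $h$ has any invariant distribution and is independent of the steps, then $L(H_{e_1}\cdots H_{e_t}h)$ has that distribution and tends to $\tau$. This proves uniqueness. ∎

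*Proof of Proposition 6.* Take $\alpha=1/2$. A delivery from $i$ to $j$ multiplies $x$ by $H_{ji}$. The proof of Lemma 7, applied to the transposed matrices, shows that the coefficient vector has the unique invariant distribution of the chain that applies $S_{ji}$ with probability $q_{ij}$, $i,j\ge1$, and otherwise does not move.

Under the uniform distribution, $s=h_i/(h_i+h_j)$ is uniform on $(0,1)$ given $h_i+h_j$ and the other coordinates. The maps $S_{ij}$ and $S_{ji}$ preserve these data and send $s$ to $s/2$ and $(1+s)/2$. Their equal mixture therefore preserves the uniform distribution. ∎

### 4.2 The decay rate

The next lemma will let us compare how often different nodes transmit. It says that the Lyapunov exponent of the matrix product can be computed at any single node.

**Lemma 8.** *Let $\mu$ be a probability measure on $\Delta$ that is invariant for $c\in\mathcal P$, and put $\lambda(c)=\sum_ec_e\int\log\|H_eh\|_1\,d\mu$. Then for every node $i$,*
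$$
\sum_{j:\,c_{ij}>0}c_{ij}\int\log\Big(\beta+\alpha\frac{h_j}{h_i}\Big)\,d\mu=\lambda(c). \tag{4}
$$
*If $c$ is a lossy network, then $\lambda(c)<0$.*

*Proof.* Draw $h$ from $\mu$ and $e$ from $c$ independently. The variables $Y=\log h_i$ and $Y'=\log L(H_eh)_i$ are negative and have the same distribution, and
$$
Y'-Y=\log\frac{(H_eh)_i}{h_i}-\log\|H_eh\|_1\ \ge\ \log\frac\beta2 .
$$
For $R>0$, the difference $\max(Y',-R)-\max(Y,-R)$ has mean zero and lies between $0$ and $Y'-Y$. Let $R\to\infty$. Fatou's lemma shows that $Y'-Y$ is integrable, and dominated convergence then shows that its mean is zero. This is (4).

Let $\bar H=\sum_ec_eH_e$. Invariance and Jensen's inequality give
$$
t\lambda(c)=\mathbb E\log\|H_{e_t}\cdots H_{e_1}h\|_1\le\log\|\bar H^t\mathbf 1\|_1 .
$$
For a lossy network, $\bar H$ is irreducible with row sums $1-\alpha c_{i0}$, at least one of which is less than $1$. Thus $\bar H^t\to0$, and $\lambda(c)<0$. ∎

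### 4.3 Reduction to two agents

For two agents we use the coordinate $z=h_1/h_2\in(0,\infty)$. Failed and delivered transmissions of the two agents act on it by
$$
f_1(z)=\beta z,\qquad d_1(z)=\beta z+\alpha,\qquad f_2(z)=\frac z\beta,\qquad d_2(z)=\frac{z}{\beta+\alpha z}.
$$
When the pair is part of a larger network, the other nodes will contribute two unknown numbers $\kappa$ and $\rho$.

**Definition 9.** Fix $\kappa\in\mathbb R$. For a real Radon measure $\nu$ on $(0,\infty)$, put
$$
F_1\nu=f_1^*\nu,\qquad D_1\nu=d_1^*\nu,\qquad F_2\nu=\beta^\kappa f_2^*\nu,\qquad D_2\nu=d_2^*\big((\beta+\alpha z)^\kappa\nu\big),
$$
where the star denotes the image measure. A *relation* of $\nu$ is a vector $(a_1,b_1,a_2,b_2,\rho)\in\mathbb R^5$ such that
$$
a_1F_1\nu+b_1D_1\nu+a_2F_2\nu+b_2D_2\nu=\rho\,\nu\qquad\text{on }(0,\infty)\setminus\{\alpha,1/\alpha\}. \tag{5}
$$
A measure is *discrete* on an open interval if its support has no accumulation point in that interval. It is *non-discrete* if it is not discrete on $(0,\infty)$.

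The measure $D_1\nu$ is carried by $(\alpha,\infty)$ and $D_2\nu$ by $(0,1/\alpha)$. They need not be locally finite at $\alpha$ and $1/\alpha$, which is why these points are excluded.

Now let $q$ be a lossy network. Every node has a directed path to the fictitious node $0$. Numbering the nodes by increasing distance to $0$, we can assume that
$$
\text{for each }k\ge1\text{ there is }\ell(k)\in\{0,\dots,k-1\}\text{ with }q_{k,\ell(k)}>0. \tag{6}
$$

**Proposition 10.** *Let $q$ be a lossy network satisfying (6), let $c\in\mathcal P$, and let $\mu$ be a probability measure on $\Delta$ that is invariant for both. Let $i,j\ge1$ satisfy $q_{ij}>0$ and $\sum_{0\le l<j}q_{il}>0$. Then, for some $\kappa$, there is a non-discrete Radon measure on $(0,\infty)$ with two relations whose entries $(a_1,b_1)$ are*
$$
\Big(\sum_{0\le l<j}q_{il},\ q_{ij}\Big)\qquad\text{and}\qquad\Big(\sum_{0\le l<j}c_{il},\ c_{ij}\Big).
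$$

The idea is to look at the region where $h_1\ll h_2\ll\dots\ll h_n$, except that $h_i$ has been moved next to $h_j$. There, a message to a node with a much smaller coordinate acts like a lost message. A message to a node with a much larger coordinate cannot lead into the region.

*Proof.* Let $O=\{1,\dots,n\}\setminus\{i,j\}$, which may be empty. For $T\ge1$ we use the coordinates $(z,v)\in(0,\infty)\times\mathbb R^O$ on $\Delta$ given by
$$
z=\frac{h_i}{h_j},\qquad v_k=\frac1T\log\frac{h_k}{h_j}-(k-j)\quad(k\in O).
$$
They do not change when $h$ is rescaled. We write $|v|$ for the Euclidean norm.

**Claim 1.** *There is $K$ such that for all $T\ge1$,*
$$
\mu\{1/2\le z\le2,\ |v|\le K/T\}\ge\exp(-KT).
$$

Choose $\varepsilon>0$ with $\mu\{\min_kh_k\ge\varepsilon\}>0$, and start from a point of this set. We apply steps without normalizing. Put $\theta_k=\varepsilon\exp((k-n-1)T)$. For $k=1,\dots,n$ in turn, repeat the step $(k,\ell(k))$ until $h_k\le\theta_k$.

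During stage $k$ we have $h_{\ell(k)}\le\theta_k/2$, so each step multiplies $h_k$ by a factor in $[\beta,1-\alpha/2]$. The stage takes $O(T)$ steps and ends with $\beta\theta_k<h_k\le\theta_k$. After all stages, $|v_k|\le|\log\beta|/T$ for every $k\in O$.

Next repeat the step $(i,j)$. It fixes $v$ and multiplies $z-1$ by $\beta$, so it brings $z$ into $[1/2,2]$ in $O(T)$ steps.

Thus the set $B=\{1/2\le z\le2,\ |v|\le\sqrt n\,|\log\beta|/T\}$ is reached in at most $CT$ steps, uniformly in the starting point. Each step has probability at least $\underline q$, the least positive entry of $q$. A union bound over time for the stationary chain gives
$$
(CT+1)\,\mu(B)\ge\mu\{\min_kh_k\ge\varepsilon\}\ \underline q^{\,CT},
$$
which proves the claim.

We now concentrate $\mu$ on this region. Let $\Lambda=16(K+1)$ and
$$
W_T(v)=\exp(-\Lambda T|v|^2),\qquad Z_T=\int_{\{1/2\le z\le2\}}W_T\,d\mu .
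$$
Let $M_T$ be the measure $W_T\,\mu/Z_T$, written in the coordinates $(z,v)$.

**Claim 2.** *Along a sequence $T\to\infty$, the measures $M_T$ converge vaguely on $(0,\infty)\times\mathbb R^O$ to a nonzero Radon measure $M$ carried by $\{|v|\le1/4\}$.*

Claim 1 gives $Z_T\ge\exp(-KT-\Lambda K^2/T)$. Hence
$$
M_T\{|v|\ge1/4\}\le\exp(-(K+1)T)/Z_T\to0 .
$$
The step $(i,j)$ acts by $(z,v)\mapsto(d_1(z),v)$ and preserves $W_T$. By (3), the image of $M_T$ under this map is at most $M_T/q_{ij}$. Every compact interval $I\subset(0,\infty)$ is sent into $[1/2,2]$ by some iterate $d_1^s$, and so $M_T\{z\in I\}\le q_{ij}^{-s}$ for all $T$. This gives a vaguely convergent subsequence. The mass of the compact set $[1/2,2]\times\{|v|\le1/4\}$ tends to $1$, so the limit is nonzero. The claim follows.

To pass to the limit in (3), let $X=(0,\infty)\times\{|v|<1/3\}$ and take $g\in C_c(X)$, extended by zero. For $e\in E$, let $(z',v')$ be the coordinates of $H_eh$, and set
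$$
g_{e,T}(z,v)=g(z',v')\,\frac{W_T(v')}{W_T(v)} .
$$
Integrating $gW_T/Z_T$ against (3) gives
$$
\int g\,dM_T=\sum_{e}r_e\int g_{e,T}\,dM_T\qquad\text{for }r=q\text{ and }r=c. \tag{7}
$$

Give node $i$ the *level* $j$, and every other $k\in\{0,\dots,n\}$ the level $k$. Call a step $(k,l)$ *downward* if $l$ has a lower level than $k$, and *upward* if it has a higher one. Only $(i,j)$ and $(j,i)$ are neither. Put $\kappa(v)=2\Lambda\sum_{k\in O}v_k$ and define
$$
g_e(z,v)=
\begin{cases}
0 & e\text{ upward},\\
\beta^{-2\Lambda v_k}\,g(z,v) & e\text{ downward from }k\in O,\\
g(f_1(z),v) & e\text{ downward from }i,\\
\beta^{\kappa(v)}\,g(f_2(z),v) & e\text{ downward from }j,\\
g(d_1(z),v) & e=(i,j),\\
(\beta+\alpha z)^{\kappa(v)}\,g(d_2(z),v) & e=(j,i).
\end{cases}
$$

**Claim 3.** *For upward and downward steps, $\int g_{e,T}\,dM_T\to\int g_e\,dM$. The same holds for $(i,j)$ and $(j,i)$ if the support of $g$ avoids $z=\alpha$ and $z=1/\alpha$.*

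It suffices to show that $g_{e,T}\to g_e$ uniformly, with supports in a fixed compact set for large $T$. We use two facts. First, uniformly on compact subsets of $X$,
$$
h_l/h_k=O(\exp(-T/3))\qquad\text{if }l\text{ has a lower level than }k. \tag{8}
$$
Second, if $v'=v+\delta/T$ with $\delta$ bounded, then
$$
\frac{W_T(v')}{W_T(v)}=\exp\big(-2\Lambda\langle v,\delta\rangle+O(1/T)\big). \tag{9}
$$
Multiplying one coordinate of $h$ by a factor $\theta$, bounded above and away from zero, therefore has the following effect on $W_T$, up to a factor $1+O(1/T)$. For $h_k$ with $k\in O$ it multiplies $W_T$ by $\theta^{-2\Lambda v_k}$. For $h_j$ it multiplies $W_T$ by $\theta^{\kappa(v)}$. For $h_i$ it leaves $W_T$ unchanged.

Let $e=(k,l)$ and $h'=H_eh$. If $e$ is upward, then $h'_k\ge\alpha h'_l$. By (8), for large $T$ such a point is never in the support of $g$, so $g_{e,T}=0$.

Suppose $e$ is downward and $h'$ is in the support of $g$. Then (8) for $h'$, together with $\beta h_k=h'_k-\alpha h'_l$, gives $h'_k/h_k=\beta+o(1)$. Hence for large $T$ the point $(z,v)$ lies in a fixed compact subset of $X$, which we enlarge to contain the support of $g_e$. On that set (8) applies to $h$, so $h'_k/h_k\to\beta$ uniformly. Now (9) and the uniform continuity of $g$ give the stated limit.

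Finally, $d_1$ and $d_2$ are homeomorphisms from $(0,\infty)$ onto $(\alpha,\infty)$ and $(0,1/\alpha)$. For the last two steps, the condition on $g$ therefore confines $z$ to a compact interval. For $(i,j)$ we have $g_{e,T}=g_e$. The step $(j,i)$ multiplies $h_j$ by $\beta+\alpha z$, and (9) applies. This proves the claim.

By (7) and Claim 3, for every $g$ whose support avoids $z=\alpha$ and $z=1/\alpha$,
$$
\int g\,dM=\sum_er_e\int g_e\,dM\qquad\text{for }r=q\text{ and }r=c. \tag{10}
$$
We also need two inequalities, valid for all nonnegative $g\in C_c(X)$:
$$
\int g\,dM\ge\Big(\sum_{l<j}q_{il}\Big)\int g(f_1(z),v)\,dM,\qquad \int g\,dM\ge q_{ij}\int g(d_1(z),v)\,dM. \tag{11}
$$
Both come from dropping terms in (7). The first then follows from Claim 3. The second holds because the integral of a fixed nonnegative continuous function is lower semicontinuous under vague convergence.

Disintegrate $M(dz,dv)=\nu_v(dz)\,\omega(dv)$, with $\omega$ finite and nonzero and each $\nu_v$ a nonzero Radon measure. To do so, multiply $M$ by a positive continuous function of $z$ that makes it finite, disintegrate, and divide again.

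Apply (10) and (11) to products $g_1(z)g_2(v)$, with $g_2$ arbitrary and $g_1$ in countable dense families of test functions. It follows that they hold for $\nu_v$, for $\omega$-almost every $v$. Fix such a $v$, and put $\nu=\nu_v$ and $\kappa=\kappa(v)$. Then (10) is a relation (5) with
$$
a_1=\sum_{l<j}r_{il},\qquad b_1=r_{ij},\qquad a_2=\sum_{l<j,\ l\ne i}r_{jl},\qquad b_2=r_{ji}.
$$
The downward steps from $O$ are absorbed into $\rho$.

By (11), the support of $\nu$ is mapped into itself by $f_1$ and by $d_1$. The first map shows that it contains a point other than $1$. The orbit of that point under $d_1$ accumulates at $1$, so $\nu$ is non-discrete. ∎

## 5 Proof of identifiability

### 5.1 Relations for two agents

A measure can have two independent relations. For example, take $\alpha=1/2$, $\kappa=-2$, and Lebesgue measure $\nu$ on $(0,1)$. Then $F_1\nu+D_1\nu=2\nu$ and $D_2\nu=2\nu$. We show that the ratio of the two coefficients belonging to one agent is nevertheless determined.

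**Proposition 11.** *Let $\kappa\in\mathbb R$ and let $\nu$ be a non-discrete Radon measure on $(0,\infty)$. For any two relations of $\nu$, the vectors $(a_1,b_1)$ are linearly dependent.*

Write $\mathcal R$ for the linear space of relations of $\nu$. In the next two lemmas we assume that
$$
\nu\text{ is non-discrete},\qquad\dim\mathcal R\ge2,\qquad\text{some relation has }b_1\ne0. \tag{12}
$$

**Lemma 12.** *Under (12), there is a polynomial $P$, possibly zero, such that $\nu=P(z)\,dz$ near $+\infty$.*

*Proof.* We first identify measures that agree near $+\infty$, so that $D_2\nu$ disappears. Write $F=F_1$, and let $U_t$ be translation by $t$. Then
$$
F_2=\beta^\kappa F^{-1},\qquad D_1=U_\alpha F,\qquad FU_t=U_{\beta t}F .
$$

Since $\dim\mathcal R\ge2$, some nonzero relation has $b_1=0$. In it $(a_1,a_2,\rho)\ne0$, because $D_2\nu$ is non-discrete. Hence the space $V$ spanned by the $F^k\nu$, $k\in\mathbb Z$, has dimension at most two. As $F$ is invertible on $V$, there are $s_0\ne0$ and $s_1$ with
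$$
F^2=s_0+s_1F\quad\text{on }V. \tag{13}
$$
In particular, $V$ is spanned by $\eta=F\nu$ and $F\eta$.

A relation with $b_1\ne0$ shows that $U_\alpha\eta\in V$, say $(U_\alpha-u_0)\eta=u_1F\eta$. Applying $u_1F$ gives
$$
u_1^2F^2\eta=(U_{\alpha\beta}-u_0)(U_\alpha-u_0)\eta .
$$
Comparing with (13), we find that $\Theta\eta=0$ for
$$
\Theta=(U_{\alpha\beta}-u_0)(U_\alpha-u_0)-s_1u_1(U_\alpha-u_0)-s_0u_1^2 .
$$
Translations commute, so $\Xi=\Theta\,(F\Theta F^{-1})$ annihilates both $\eta$ and $F\eta$. It is a finite sum $\sum_l\xi_lU_{t_l}$ with distinct $t_l\ge0$, and its largest translation has coefficient $1$.

We now return to actual measures. Choose $Z>\max_l t_l$ so large that
$$
F^2\eta=s_0\eta+s_1F\eta,\qquad\Xi\eta=0,\qquad\Xi F\eta=0\qquad\text{on }(Z,\infty).
$$
An identity on $(Z,\infty)$ remains valid there after applying $F$, since $\beta<1$. Let $k\ge0$. On this half-line, $\eta$ is a linear combination of $F^k\eta$ and $F^{k+1}\eta$, because $s_0\ne0$. Both are annihilated there by $F^k\Xi F^{-k}=\sum_l\xi_lU_{\beta^kt_l}$. Hence, for every smooth $\varphi$ with compact support in $(2Z,\infty)$,
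$$
\int\sum_l\xi_l\,\varphi(z+\beta^kt_l)\,d\eta(z)=0\qquad\text{for all }k\ge0 .
$$

Let $d\ge0$ be the least integer with $\sum_l\xi_lt_l^d\ne0$. It exists because the $t_l$ are distinct. Divide by $\beta^{kd}$ and let $k\to\infty$. Taylor's formula gives $\int\varphi^{(d)}\,d\eta=0$. So the $d$-th distributional derivative of $\eta$ vanishes on $(2Z,\infty)$. Thus $\eta$, and with it $\nu$, has a polynomial density near $+\infty$. ∎

Next we find how far the polynomial extends. Let $\sigma=\nu-P(z)\,dz$. Let $m<\infty$ be the largest accumulation point of the support of $\sigma$ in $(0,\infty)$, with $m=0$ if there is none.

**Lemma 13.** *Under (12), the following hold.*

*(a) $m>0$.*

*(b) No nonzero relation has $b_1=b_2=0$.*

*(c) Suppose a relation has $b_1=1$ and $b_2=0$. Then $m=1$ if $a_2=0$, and $m=\beta/(1+\beta)$ if $a_2\ne0$.*

*Proof.* (a) Suppose $m=0$. Then $\sigma$ is purely atomic, and $P\ne0$ because $\nu$ is non-discrete. Take absolutely continuous parts in a relation with $b_1\ne0$. On $(0,1/\alpha)$, every term other than $D_1(P\,dz)$ has a real analytic density, so this term has one too. But its density vanishes on $(0,\alpha)$ and is a nonzero polynomial on $(\alpha,1/\alpha)$, a contradiction.

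For the other parts, note that the largest accumulation points of the supports of $F_1\sigma$, $\sigma$, $F_2\sigma$ and $D_1\sigma$ are, respectively,
$$
\beta m<m<m/\beta\qquad\text{and}\qquad\beta m+\alpha .
$$
Consider a nontrivial linear combination of these measures, and the largest of the points belonging to its nonzero terms. If the combination vanishes near that point, apart from finitely many atoms, then the point must belong to at least two of its terms.

(b) The measure $P\,dz$ satisfies such a relation near $+\infty$, and hence everywhere, as all terms are polynomial. So $\sigma$ satisfies it too. This is impossible, because $\beta m$, $m$ and $m/\beta$ are distinct.

(c) In the same way, $P\,dz$ satisfies the relation on $(\alpha,\infty)$, so $\sigma$ satisfies it on $(\alpha,\infty)\setminus\{1/\alpha\}$. The largest point involved is at least $\beta m+\alpha>\alpha$, so it occurs twice. If $a_2\ne0$, this forces $\beta m+\alpha=m/\beta$. If $a_2=0$, it forces $\beta m+\alpha=m$. Solving these equations gives the two values. ∎

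*Proof of Proposition 11.* Suppose that the map $\mathcal R\to\mathbb R^2$ given by $(a_1,b_1)$ is onto. Then (12) holds. By Lemma 13(b), the map given by $(b_1,b_2)$ is injective, hence bijective. Let $\mathbf r,\mathbf r'$ be the basis of $\mathcal R$ with $(b_1,b_2)$ equal to $(1,0)$ and $(0,1)$, respectively. The entry $a_1$ of $\mathbf r'$ is nonzero, since otherwise the first map would have rank one.

Lemma 13(c), applied to $\mathbf r$, shows that $\nu-P\,dz$ is discrete on $(1,\infty)$.

We now exchange the agents. Let $J\nu$ be the image of $z^\kappa\nu$ under $z\mapsto1/z$. Direct substitution shows that $J$ is an involution with $JF_1=F_2J$ and $JD_1=D_2J$. So the relations of $J\nu$ are those of $\nu$ with the indices $1$ and $2$ exchanged. In particular, $J\nu$ satisfies (12), and $\mathbf r'$ becomes a relation with $b_1=1$, $b_2=0$ and $a_2\ne0$.

By Lemmas 12 and 13(c), there is a polynomial $Q$ such that $J\nu-Q\,dz$ is discrete on $(\beta/(1+\beta),\infty)$. Equivalently,
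$$
\nu-z^{-\kappa-2}Q(1/z)\,dz\quad\text{is discrete on }(0,\,1+1/\beta).
$$
The analytic functions $P(z)$ and $z^{-\kappa-2}Q(1/z)$ must agree on the overlap $(1,1+1/\beta)$, and therefore on $(0,\infty)$. Thus $\nu-P\,dz$ is discrete on all of $(0,\infty)$, contradicting Lemma 13(a). ∎

### 5.2 General networks

*Proof of Theorem 3.* By Lemma 7, it suffices to prove the following stronger statement for a lossy network $q$:
$$
\text{if }\mu_q\text{ is invariant for }c\in\mathcal P,\text{ then }c=q. \tag{14}
$$
Let $\bar q=(q+c)/2$. This is a lossy network, $\mu_q$ is invariant for it, and $c_e=0$ whenever $\bar q_e=0$. Number the nodes so that (6) holds for $\bar q$.

Fix a node $i$. Let $j_0\ge0$ be the least index with $\bar q_{ij_0}>0$, and put $t_i=c_{ij_0}/\bar q_{ij_0}$. We show by induction on $j$ that
$$
c_{ij}=t_i\,\bar q_{ij}\qquad(0\le j\le n). \tag{15}
$$
This is clear if $j=j_0$ or $\bar q_{ij}=0$. Otherwise $j>j_0$, so $j\ge1$ and $a=\sum_{l<j}\bar q_{il}>0$. The induction hypothesis gives $\sum_{l<j}c_{il}=t_ia$. By Propositions 10 and 11, the vectors $(a,\bar q_{ij})$ and $(t_ia,c_{ij})$ are linearly dependent. This proves (15).

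Substituting (15) into (4) gives $\lambda(c)=t_i\lambda(\bar q)$ for every $i$. Since $\lambda(\bar q)<0$, all the $t_i$ are equal. Both $c$ and $\bar q$ are probability vectors, so $c=\bar q$, and hence $c=q$. ∎

### 5.3 Reconstruction

The passage from (14) to an estimator follows familiar lines. We use stationarity to produce moment conditions [19], analyticity to show that generic experiments suffice [20], and an error bound for linear inequalities [21].

*Proof of Theorem 5.* Write $\mu=\mu_q$. For $y\in(0,\infty)^n$, put
$$
\psi_e(y)=\Phi(S_ey)-\Phi(S_e\mathbf 1)-\Phi(y)=\int\log\langle h,y\rangle\,d(H_e^*\mu-\mu)(h).
$$
The second equality follows from $\langle h,S_ey\rangle=\langle H_eh,y\rangle$. These functions are real analytic, and $\sum_eq_e\psi_e=0$ by (3). They therefore span a space of dimension $d\le n^2-1$.

The determinant obtained by evaluating a basis of this space at $y_1,\dots,y_d$ is analytic and not identically zero. So it is nonzero for almost every choice of test vectors. Fix such a choice. Then $\Psi c=0$ implies that $\sum_ec_e\psi_e$ vanishes identically.

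Suppose $c\in\mathcal P$ and $\Psi c=0$, and let $\zeta=\sum_ec_eH_e^*\mu-\mu$. Taking $y=\mathbf 1+sx$ and expanding in $s$ gives $\int\langle h,x\rangle^k\,d\zeta=0$ for all $x\in\mathbb R^n$ and $k\ge1$. The total mass of $\zeta$ is also zero. Hence $\zeta$ annihilates all polynomials, so $\zeta=0$, and $c=q$ by (14). This proves the first assertion.

The cone generated by $\mathcal P-q$ is finitely generated, hence closed, and it meets the kernel of $\Psi$ only at $0$. Its unit vectors form a compact set, so there is $C_0$ with
$$
\|c-q\|_1\le C_0\|\Psi c\|_\infty\qquad(c\in\mathcal P). \tag{16}
$$

Suppose each value of $\Phi$ in (2) is estimated to within $\delta$. Then each entry of $\widehat\Psi-\Psi$ is at most $3\delta$ in absolute value, and
$$
\|\Psi\hat q\|_\infty\le\|\widehat\Psi\hat q\|_\infty+3\delta\le\|\widehat\Psi q\|_\infty+3\delta\le6\delta .
$$
By (16), $\|\hat q-q\|_1\le6C_0\delta$.

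All inputs have entries in $[\beta,4]$, so $\log x^*\in[\log\beta,\log4]$. By Hoeffding's inequality, each empirical mean is off by more than $\delta$ with probability at most $2\exp(-2N\delta^2/\log^2(4/\beta))$. Take $\delta=\varepsilon/(6C_0)$ and sum over the fewer than $2n^4$ inputs. ∎

*Proof of Corollary 4.* (a) Fix test vectors for which (16) holds, and let $\Psi'$ be the matrix (2) for the network $q'$. Then $\Psi'q'=0$ by (3). The entries of $\Psi$ and $\Psi'$ are integrals of the same Lipschitz functions against $\mu_q$ and $\mu_{q'}$. Hence
$$
\|q'-q\|_1\le C_0\|(\Psi-\Psi')q'\|_\infty\le C\,d_W(\mu_q,\mu_{q'}).
$$

(b) For distinct members $q,q'$ of the family, Theorem 3 gives $\mu_q\ne\mu_{q'}$. So for some $k$, the polynomial $x\mapsto\int\langle h,x\rangle^k\,d(\mu_q-\mu_{q'})$ is nonzero. Outside its zero set, the two final values have different $k$-th moments. The union of these zero sets over countably many pairs has Lebesgue measure zero. ∎

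## 6 Conclusions

For a known node set and transmitted fraction, the error of push-sum on a strongly connected lossy network determines the law of a step. The final values of repeated runs with chosen inputs thus identify everything about the network that complete trajectories would. In particular, hiding the transient does not keep the topology private from an observer who can choose the inputs and repeat the experiment indefinitely.

Several questions remain open. Our constants come from compactness, and we have no bound on how the number of runs must grow with $n$. It would be useful to know whether polynomially many suffice when the degrees are bounded, the edge probabilities are comparable, and the failure probabilities stay away from $0$ and $1$.

We have also assumed that $\alpha$ is known and that the nodes are labelled. Identifying $\alpha$ by our method would require a version of Lemma 12 with two different dilations. For anonymous nodes, the natural question is whether the distribution of the unordered coefficients $\tau_1,\dots,\tau_n$ determines the network up to isomorphism.

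## References

[1] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[2] F. Bénézit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli, "Weighted gossip: Distributed averaging using non-doubly stochastic matrices," in *Proc. IEEE ISIT*, 2010.

[3] B. Gerencsér and J. M. Hendrickx, "Push sum with transmission failures," arXiv:1504.08193.

[4] B. Gerencsér and L. Gerencsér, "Tight bounds on the convergence rate of generalized ratio consensus algorithms," arXiv:1901.11374.

[5] N. H. Vaidya, C. N. Hadjicostis, and A. D. Domínguez-García, "Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part II," arXiv:1109.6392.

[6] B. Gerencsér and L. Szemerédi, "Convergence rate analysis of ratio consensus algorithms with column-allowable matrices," arXiv:2605.28455.

[7] S. Shahrampour and V. M. Preciado, "Topology identification of directed dynamical networks via power spectral analysis," *IEEE Trans. Automat. Control*, vol. 60, 2015.

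[8] D. Hayden, Y. Yuan, and J. Gonçalves, "Network reconstruction from intrinsic noise," arXiv:1310.0375.

[9] S. Segarra, M. T. Schaub, and A. Jadbabaie, "Network inference from consensus dynamics," arXiv:1708.05329.

[10] Y. Li, J. He, J. M. Hendrickx, and D. V. Dimarogonas, "Preserving topology privacy of network systems by feedback: Conditions and distributed design," arXiv:2605.15743.

[11] P. Dettling, R. Homs, C. Améndola, M. Drton, and N. R. Hansen, "Identifiability in continuous Lyapunov models," arXiv:2209.03835.

[12] C. O. Recke and N. R. Hansen, "Identifiability and estimation in continuous Lyapunov models," arXiv:2603.17142.

[13] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[14] D. Preiss, "Geometry of measures in $\mathbb R^n$: Distribution, rectifiability, and densities," *Ann. of Math.*, vol. 125, 1987.

[15] P. Gérard, "Mesures semi-classiques et ondes de Bloch," *Séminaire Équations aux Dérivées Partielles*, École Polytechnique, 1990–1991.

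[16] R. Schäfke and M. F. Singer, "Consistent systems of linear differential and difference equations," *J. Eur. Math. Soc.*, vol. 21, 2019.

[17] F. Fagnani and S. Zampieri, "Asymmetric randomized gossip algorithms for consensus," in *Proc. IFAC World Congress*, 2008.

[18] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[19] L. P. Hansen and J. A. Scheinkman, "Back to the future: Generating moment implications for continuous-time Markov processes," *Econometrica*, vol. 63, 1995.

[20] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
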